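# A 3/2 Barrier for Local Semidefinite Relaxations of Unrelated Machine Scheduling with Few Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Sethuraman and Squillante [1], and independently Skutella [2], approximate the minimum weighted completion time on unrelated machines within a factor of 3/2 by convex quadratic programming. The relaxation in [1] bounds the cost of each machine by two constraints, one quadratic and one linear, which involve only the data and the assignment variables of that machine. We ask how much can be gained by adding further constraints of this *local* kind.

Almost nothing is gained until the description becomes exponentially large. Allow each machine an arbitrary valid linear matrix inequality of order $d$ with $k$ auxiliary variables, chosen without knowledge of the processing times on other machines. We prove that an integrality gap of at most $3/2-\epsilon$ on $n$ jobs requires
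$$(k+1)^3\ln(2d)=\Omega_\epsilon(n),$$
already for a number of machines that depends only on $\epsilon$. Without auxiliary variables, therefore, $2^{o(n)}$ convex quadratic constraints per machine are no better in the worst case than the two in [1]. This is tight, as we show that $2^{O(n)}$ local linear constraints give a gap below $1.37$. It also follows that a local semidefinite program of polynomial size needs $\Omega_\epsilon((n/\log n)^{1/3})$ auxiliary variables per machine to reach $3/2-\epsilon$.

We define local relaxations in §2 and prove two general facts about matrix inequalities in §3. The lower bound is in §4 and the upper bound is in §5.

## 2 Scheduling Problems

Jobs are indexed by $i=1,\ldots,n$ and machines by $j=1,\ldots,m$. Job $i$ has a positive integer weight $c_i$ and takes time $p_{ij}\in(0,\infty]$ on machine $j$. There is an assignment variable $x_{ij}$ for each pair with $p_{ij}<\infty$, and $x_j$ denotes the vector of these variables for machine $j$. Each machine sequences its jobs optimally by the $c\mu$ rule, that is, in an order $<_j$ of nonincreasing $c_i/p_{ij}$. Its cost is then
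$$f_j(x_j)=\sum_i c_ix_{ij}\Big(p_{ij}+\sum_{l<_j i}x_{lj}p_{lj}\Big),$$
and OPT is the minimum of $\sum_j f_j(x_j)$ over integral assignments.

Fix a machine and drop its index. Let $v_i=c_ip_i$ and $H_{il}=\min(c_ip_l,c_lp_i)$. It is shown in [1, 2] that $H$ is positive semidefinite and that
$$Q(x)=\tfrac12\big(v\cdot x+x^{T}Hx\big)\tag{2.1}$$
agrees with $f$ on 0/1 vectors. The relaxation (UPM) of [1] charges the machine a cost $F$ subject to $F\ge Q(x)$ and $F\ge v\cdot x$. Independent rounding has expected cost $f(x)\le Q(x)+\frac12v\cdot x\le\frac32F$.

We study all programs of the following form:
$$
\begin{aligned}
\text{(LOC)}\quad\min\quad&\sum_{j=1}^mF_j\\
\text{s.t.}\quad&M_j(x_j,F_j,u_j)\succeq0,\qquad u_j\in\mathbb R^k,\\
&\sum_jx_{ij}=1,\qquad x_{ij}\ge0.
\end{aligned}
$$
Here $M_j$ is an affine function whose values are real symmetric matrices of order at most $d$. We say that machine $j$ *accepts* $(x_j,F_j)$ if $M_j(x_j,F_j,u_j)\succeq0$ for some $u_j$. The accepted pairs form a convex set.

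A *local relaxation* is a rule for choosing the $M_j$ with two properties.

(i) *Validity.* Machine $j$ accepts $(x_j,F_j)$ whenever $x_j$ is a 0/1 vector and $F_j\ge f_j(x_j)$.

(ii) *Locality.* $M_j$ is determined by $j$, $m$, $n$, all the weights, and $p_{1j},\ldots,p_{nj}$.

The rule need not be computable or symmetric in the jobs, and its coefficients are unrestricted. It has *gap at least $\gamma$* on an instance if (LOC) has a feasible solution of value at most $\mathrm{OPT}/\gamma$.

Several constraints can be combined into one block diagonal matrix. A linear constraint takes a block of order 1, and a convex quadratic or second-order cone constraint takes a block of order $O(n+k)$. Thus (UPM) is local with $k=0$ and $d=O(n)$. The semidefinite program with which Bansal, Srinivasan and Svensson [3] first went below 3/2 is local with $k,d=O(n^2)$.

The strongest local relaxation is the configuration LP, which charges machine $j$ the amount
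$$G_j(x_j)=\min\{\mathbb E f_j(Z):Z\text{ is a random 0/1 vector with }\mathbb EZ=x_j\}.\tag{2.2}$$
Some restriction such as (ii) is needed for a size bound. If the whole instance were visible, an optimal dual solution of the configuration LP would supply one valid linear inequality per machine, and these would attain the value of that LP.

## 3 Convex Relaxations

Our first tool compares the behavior of a matrix inequality at two random points. It rests on Stahl's theorem [4]: for symmetric matrices $A$ and $B$ there is a nonnegative measure $\omega$ on $\mathbb R$ such that
$$\operatorname{tr}e^{A+sB}=\int e^{\lambda s}\,d\omega(\lambda)\qquad\text{for all real }s.\tag{3.1}$$
The idea of combining (3.1) with an exchange of one summand at a time is due to Tropp [5].

LEMMA 3.1. *Let $y$ and $z$ be finitely supported random variables with $\mathbb Ee^{\lambda y}\le\mathbb Ee^{\lambda z}$ for all real $\lambda$. Let $\mathbf y$ and $\mathbf z$ be vectors of $N$ independent copies of $y$ and of $z$. Then every affine symmetric matrix function $T$ on $\mathbb R^N$ satisfies $\mathbb E\operatorname{tr}e^{T(\mathbf y)}\le\mathbb E\operatorname{tr}e^{T(\mathbf z)}$.*

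*Proof.* Integrating the hypothesis against $\omega$ gives $\mathbb E\operatorname{tr}e^{A+yB}\le\mathbb E\operatorname{tr}e^{A+zB}$ for all symmetric $A,B$. Take $\mathbf y$ and $\mathbf z$ independent, and replace the coordinates of $\mathbf y$ by those of $\mathbf z$ one at a time, each time conditioning on the others. ∎

Our second tool removes auxiliary variables approximately. Its cost does not depend on the dimension $N$, thanks to a theorem of Kalton and Roberts [6]. That theorem concerns a real function $\psi$ on the subsets of a finite set with $\psi(\emptyset)=0$. If $|\psi(S\cup S')-\psi(S)-\psi(S')|\le\Delta$ for all disjoint $S,S'$, then some additive set function differs from $\psi$ by at most $45\Delta$ on every set.

LEMMA 3.2. *Let $P$ be a polytope with $[-1,1]^N\subseteq P\subseteq[-\Lambda,\Lambda]^N$. Suppose that*
$$P\subseteq C=\{w:M(w,u)\succeq0\text{ for some }u\in\mathbb R^k\},$$
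*where $M$ is an affine symmetric matrix function of order at most $d$. For every $\eta\in(0,1]$ there is an affine symmetric matrix function $T(w)$ of order at most $d^r$, with $r\le10^5(k+1)^3\Lambda^2/\eta^2$, such that for all $\tau>0$:*

(a) *if $w\in\tau P$, then $\lambda_{\max}(T(w))\le\tau+\eta\tau^2$;*

(b) *if $\lambda_{\max}(T(w))<\tau-\eta$, then $w\in\tau C$.*

*Proof. Step 1: normalization.* For each vertex $w$ of $P$ choose $u$ with $M(w,u)\succeq0$, and let $\hat P$ be the convex hull of these pairs. Its affine hull projects onto $\mathbb R^N$, so it can be parametrized by $w$ and at most $k$ further coordinates. Restricting $M$ to this hull can only shrink $C$ and decrease $k$. We may therefore assume that $\hat P$ is full-dimensional.

Let $U=\{u:(0,u)\in\hat P\}$. Since $0$ is interior to $P$, the slice $\{0\}\times U$ meets the interior of $\hat P$. Hence $U$ is full-dimensional, and its interior points give interior points of $\hat P$. Choose a simplex of maximum volume in $U$, with vertices $e_0,\ldots,e_k$, and translate $u$ so that $\sum_ae_a=0$. (If $k=0$, the simplex is a point.)

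Every $u$ has a unique expression $u=\sum_au_ae_a$ with $\sum_au_a=0$. By maximality of the volume, the barycentric coordinates $u_a+1/(k+1)$ have absolute value at most 1 on $U$. So $|u_a|\le2$ on $U$. By convexity, for points $(w^b,u^b)\in\hat P$ and numbers $\alpha_b\ge0$,
$$\sum_b\alpha_bw^b=0\quad\Longrightarrow\quad\Big|\sum_b\alpha_bu^b_a\Big|\le2\sum_b\alpha_b.\tag{3.2}$$

Since $M\succeq0$ near $(0,0)$, every coefficient matrix of $M$ annihilates the kernel of $M(0,0)$. If $M(0,0)=0$, then $C=\mathbb R^N$ and we take $T=0$. Otherwise we delete this kernel and apply a congruence to obtain
$$M(w,u)=I-A(w)-B(u),$$
with $A$ and $B$ linear. Put $B_a=B(e_a)$, so that $B(u)=\sum_au_aB_a$. The matrices $I-B_a$ are positive semidefinite and sum to $(k+1)I$. Hence $(I-B_a)^2\preceq(k+1)(I-B_a)$, and
$$\sum_aB_a^2=\sum_a(I-B_a)^2-(k+1)I\preceq(k+1)^2I.\tag{3.3}$$

*Step 2: each $u_a$ is close to a linear function of $w$.* For each $w\in[-1,1]^N$ choose $u(w)$ with $(w,u(w))\in\hat P$. Fix $a$, write $1_S$ for the indicator vector of $S$, and set
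$$\psi(S)=\tfrac12\big(u_a(1_S)-u_a(-1_S)\big).$$
For disjoint $S,S'$, apply (3.2) to the three vectors $1_S,1_{S'},-1_{S\cup S'}$, and then to their negatives. This verifies the Kalton–Roberts hypothesis with $\Delta=6$. So there is a linear function $\ell_a$ with $|\psi(S)-\ell_a(1_S)|\le270$ for all $S$. Also $|u_a(1_S)+u_a(-1_S)|\le4$ by (3.2), and therefore
$$|u_a(\pm1_S)-\ell_a(\pm1_S)|\le272.$$

Now let $(w,u)\in\hat P$. Using the level sets of the positive and negative parts of $w$, write $-w=\sum_b\alpha_bw^b$, where each $w^b$ has the form $\pm1_S$, each $\alpha_b\ge0$, and $\sum_b\alpha_b\le2\Lambda$. Applying (3.2) to $(w,u)$ together with the points $(w^b,u(w^b))$ gives
$$|u_a-\ell_a(w)|\le2(1+2\Lambda)+272\cdot2\Lambda\le550\Lambda.\tag{3.4}$$

Put $A'(w)=A(w)+\sum_a\ell_a(w)B_a$ and consider the inequality
$$A'(w)+\sum_a\xi_aB_a\preceq\tau I.\tag{3.5}$$
If $w\in\tau P$, then (3.5) has a solution with all $|\xi_a|\le550\Lambda\tau$, by (3.4). Conversely, any solution $\xi\in\mathbb R^{k+1}$ shows that $w\in\tau C$, by taking $u=\tau^{-1}\sum_a(\ell_a(w)+\xi_a)e_a$.

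*Step 3: a penalty on a tensor power.* Let
$$\theta=\frac{(550\Lambda)^2(k+1)}{4\eta},\qquad r=\Big\lceil\frac{\theta(k+1)^2}{\eta}\Big\rceil.$$
This $r$ satisfies the stated bound. For a matrix $X$, let $\overline X$ be the average of the $r$ matrices $I\otimes\cdots\otimes X\otimes\cdots\otimes I$ with $r$ factors. The map $X\mapsto\overline X$ is linear, preserves the semidefinite order, and sends $I$ to $I$. Define
$$T(w)=\overline{A'(w)}-\theta\sum_a\big(\overline{B_a}\big)^2 .$$
Completing the square gives $-\theta(\overline{B_a})^2\preceq\xi_a\overline{B_a}+\frac{\xi_a^2}{4\theta}I$. Inserting the bounded solution of (3.5) proves (a).

For (b), let $\rho\succeq0$ have trace 1 and satisfy $\operatorname{tr}\rho B_a=0$ for all $a$. The cross terms in $\operatorname{tr}\rho^{\otimes r}(\overline{B_a})^2$ vanish, so (3.3) gives
$$\lambda_{\max}(T(w))\ge\operatorname{tr}\rho^{\otimes r}T(w)=\operatorname{tr}\rho A'(w)-\frac\theta r\sum_a\operatorname{tr}\rho B_a^2\ge\operatorname{tr}\rho A'(w)-\eta.$$
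By the minimax theorem, the supremum of $\operatorname{tr}\rho A'(w)$ over such $\rho$ equals $\inf_\xi\lambda_{\max}(A'(w)+\sum_a\xi_aB_a)$, an empty supremum being $-\infty$. Under the hypothesis of (b) this value is less than $\tau$, so (3.5) has a solution. ∎

## 4 Integrality Gaps

Our instances have many job classes that barely interact. Most classes put a small fractional load on each machine, and a few put a large load. We show that a small matrix inequality cannot separate such a random pattern from an integral pattern that costs about two thirds as much.

Fix an integer $h\ge10$, and put $K=h^3$, $q=1/(h^3+h^2+1)$ and $\phi(s)=s(s+1)/2$. The fractional load $y$ equals $h$ with probability $q$, and $1/h$ otherwise. Its mean is
$$\nu=qh(h+2)\in[1/h,1].$$
The integral load $z$ equals $K$ with probability $\nu/(hK^2)$, equals $1$ with probability $\nu-\nu/(hK)$, and is $0$ otherwise. Direct calculation gives $\mathbb Ez=\nu$ and
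$$\mathbb E\phi(z)\le\Big(1+\frac1{2h}\Big)\nu,\qquad\mathbb E\max(y,\phi(y))=\frac32\cdot\frac{h+1}{h+2}\,\nu.\tag{4.1}$$
The rare value $K$ adds little cost, and it makes the next inequality hold for large $\lambda$.

LEMMA 4.1. *For all real $\lambda$ we have $\mathbb Ee^{\lambda y}\le\mathbb Ee^{\lambda z}$.*

*Proof.* Let $Y=\mathbb E\,ye^{\lambda(y-1)}$ and $Z=\mathbb E\,ze^{\lambda(z-1)}$. The difference $\mathbb Ee^{\lambda z}-\mathbb Ee^{\lambda y}$ vanishes at $\lambda=0$ and has derivative $e^\lambda(Z-Y)$. It suffices to show that $Z\le Y$ for $\lambda\le0$ and $Z\ge Y$ for $\lambda\ge0$. We use
$$\mathbb E\,y(y-1)=-q(h-1),\qquad\mathbb E\,y(y-1)^2=q(h-1)(h^2-1/h).$$

If $\lambda\le0$, then $Z\le\nu$ because $z$ is a nonnegative integer, while $e^s\ge1+s$ gives $Y\ge\nu$.

If $0\le\lambda\le h^{-2}$, then $Z\ge\nu$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives $Y\le\nu-\lambda q(h-1)(1-\lambda h^2)\le\nu$.

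If $\lambda\ge h^{-2}$, then $Z\ge\nu h^{-4}e^{\lambda(K-1)}$ and $Y\le\nu e^{\lambda(h-1)}$. Hence $Z/Y\ge h^{-4}e^{h-1/h}$, which is at least 1 for $h\ge10$. ∎

We now construct a random instance with $m>h^4$ machines and $n\ge h^7$ jobs. The first $h^4$ machines are *regular* and are divided into $h^2$ groups of $h^2$ machines. One further machine is a *spare*, and any remaining machines can process nothing.

Let $N=\lfloor n/h^5\rfloor$ and $L=2h^8+1$. There are $N$ classes, each made up of $h^2$ batches of $K$ jobs. A job of class $g$ has weight $L^{N-g}$ and takes time $L^{g-N}$ on any regular machine that can process it. Leftover jobs have weight 1. Independently for each class $g$ we proceed as follows.

*Step 1*: Draw a copy $y_g$ of $y$ and an independent uniform permutation $\pi_g$ of the batches.

*Step 2*: If $y_g=h$, the machines of group $a$ can process batch $\pi_g(a)$, for each $a$. If $y_g=1/h$, all regular machines can process batch $\pi_g(1)$. Regular machines can process no other jobs.

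Jobs that no regular machine can process take time $n^{-2}L^{-N}$ on the spare, where together they cost at most 1. The spare can process nothing else.

A fixed regular machine can process exactly one batch of each class. Whatever the value of $\mathbf y=(y_1,\ldots,y_N)$, these batches are uniform and independent. The weights are not random. By locality, *the batches and the matrix inequality of a fixed regular machine are independent of $\mathbf y$.*

For $s\in\mathbb R^N$, let $x(s)$ be the assignment vector of this machine that takes the value $s_g/K$ on each job of its class $g$ batch. If $s\in\{0,\ldots,K\}^N$, then $x(s)$ is an average of 0/1 vectors, each of cost
$$\Phi(s)=\sum_g\phi(s_g)+\sum_{g<g'}s_gs_{g'}L^{g-g'}.$$
So the machine accepts $(x(s),F)$ for all $F\ge\Phi(s)$. The second sum is at most $NK^2/(L-1)=N/(2h^2)$, and hence
$$\sum_g\phi(s_g)\le\Phi(s)\le\sum_g\phi(s_g)+\frac{\nu N}{2h}.\tag{4.2}$$

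LEMMA 4.2. *Let $R=4\cdot10^7h^{16}(k+1)^3$. A fixed regular machine accepts $\big(x(\mathbf y),(1+3/h)\nu N\big)$ with probability at least $1-2d^R\exp(-N/(18h^{24}))$.*

*Proof.* Condition on the batches of the machine. This fixes its matrix inequality and leaves the law of $\mathbf y$ unchanged. Let $t=(1+2/h)\nu N$, and let $P_0$ be the convex hull of the vectors $s\in\{0,\ldots,K\}^N$ with $\Phi(s)\le t$.

The cube $[0,1/h]^N$ lies in the convex hull of the 0/1 vectors with at most $\lceil N/h\rceil$ ones. By (4.2) and $N\ge h^2$, each of these has $\Phi\le N/h+1+\nu N/(2h)\le t$. Thus $[0,1/h]^N\subseteq P_0\subseteq[0,K]^N$.

Let $o$ be the vector with all entries $1/(2h)$, and change coordinates by $w(s)=2h(s-o)$. Apply Lemma 3.2 with
$$P=w(P_0),\qquad C=\{w(s):(x(s),t)\text{ is accepted}\},\qquad\Lambda=2h^4,\qquad\eta=\frac1{9h^4}.$$
We obtain a matrix function $T$ of order at most $d^R$.

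Let $\mathbf z$ consist of $N$ independent copies of $z$. By (4.1) and (4.2), $\mathbf z\in P_0$ unless $\sum_g\phi(z_g)$ exceeds its mean by more than $\nu N/h\ge N/h^2$. The terms lie in $[0,h^6]$, so Hoeffding's inequality bounds the probability of this by $\exp(-2N/h^{16})$.

When $\mathbf z\in P_0$, Lemma 3.2(a) gives $\lambda_{\max}(T(w(\mathbf z)))\le1+\eta$. In every case $w(\mathbf z)\in\Lambda P$, so this eigenvalue is at most $\Lambda+\eta\Lambda^2\le3h^4$. With $\beta=N/(2h^{20})$, Lemmas 3.1 and 4.1 give
$$
\begin{aligned}
\mathbb E\operatorname{tr}e^{\beta T(w(\mathbf y))}&\le\mathbb E\operatorname{tr}e^{\beta T(w(\mathbf z))}\\
&\le d^R\Big(e^{\beta(1+\eta)}+e^{3\beta h^4-2N/h^{16}}\Big)\le2d^Re^{\beta(1+\eta)}.
\end{aligned}
$$
By Markov's inequality, $\lambda_{\max}(T(w(\mathbf y)))<1+2\eta$ except with probability at most $2d^Re^{-\beta\eta}$. Note that $\beta\eta=N/(18h^{24})$.

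Suppose this eigenvalue bound holds. Put $\alpha=3\eta$ and
$$\mathbf y'=o+\frac{\mathbf y-o}{1+\alpha},\qquad\mathbf y''=o+\frac{2(\mathbf y-o)}{1+\alpha}.$$
By Lemma 3.2(b) with $\tau=1+\alpha$, the machine accepts $(x(\mathbf y'),t)$. The point $\mathbf y''$ lies in $[0,2h]^N$, and $\Phi\le3h^2N$ at every vertex of this cube. So the machine also accepts $(x(\mathbf y''),3h^2N)$.

Since $\mathbf y=(1-\alpha)\mathbf y'+\alpha\mathbf y''$, it accepts $(x(\mathbf y),F)$ for
$$F=(1-\alpha)t+3\alpha h^2N\le t+N/h^2\le(1+3/h)\nu N.$$
The value paired with $\mathbf y''$ may be increased freely, so every larger $F$ is accepted as well. ∎

THEOREM 4.1. *Let $h\ge10$ be an integer, let $m>h^4$, and let*
$$n\ge2\cdot10^9\,h^{45}\,(k+1)^3\ln(2d).$$
*Every local relaxation with matrices of order at most $d$ and at most $k$ auxiliary variables per machine has gap at least $\frac32-\frac9h$ on some instance with $n$ jobs and $m$ unrelated machines.*

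*Proof.* Since $N\ge n/(2h^5)$, we have
$$\frac N{18h^{24}}\ge R\ln(2d)\ge R\ln d+\ln(4h^4).$$
By Lemma 4.2 and a union bound, with probability at least 1/2 all $h^4$ regular machines accept $(x(\mathbf y),(1+3/h)\nu N)$.

These vectors form a fractional assignment. If $y_g=h$, each job of class $g$ has weight $h/K=h^{-2}$ on each of $h^2$ machines. If $y_g=1/h$, each job of batch $\pi_g(1)$ has weight $h^{-4}$ on each of $h^4$ machines. All other jobs go to the spare. Hence (LOC) has a feasible solution of value at most
$$h^4(1+3/h)\nu N+1\le(1+4/h)\,h^4\nu N.\tag{4.3}$$

In any schedule of finite cost, the regular machines receive $h^4y_g$ jobs of class $g$ in total. The function $\phi$ is convex, and $\phi(s)\ge s$ at nonnegative integers. So (4.2) gives
$$\mathrm{OPT}\ge h^4\sum_g\max(y_g,\phi(y_g)).$$
The terms lie in $[0,h^2]$. By Hoeffding's inequality, their sum falls more than $N/h^2\le\nu N/h$ below its mean with probability at most $\exp(-2N/h^8)<1/2$. By (4.1), some instance therefore satisfies both (4.3) and
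$$\mathrm{OPT}\ge\Big(\frac32-\frac5{2h}\Big)h^4\nu N.$$
The gap on this instance is at least $(\frac32-\frac5{2h})(1-\frac4h)\ge\frac32-\frac9h$. ∎

Choosing $h>9/\epsilon$ gives the bound stated in §1. We have not optimized the dependence on $h$. In the hard instances each job has a single finite processing time, so the theorem already holds for restricted assignment. The weights are exponentially large, but for fixed $h$ all numbers have $O(n)$ bits. The theorem limits relaxations and makes no claim of computational hardness.

The closest earlier result is that of Bansal, Srinivasan and Svensson [3]. They prove a gap of 3/2 for one program, the version of the convex quadratic relaxation in which both constraints are summed over the machines. Two ingredients of our instances appear in their paper: the combination of a thinly spread job with a crowded machine, and the use of classes with widely separated ratios $c_i/p_i$. They also observe that their lifted program lets each subset of jobs choose between the linear and the quadratic bound. Theorem 4.1 shows that no local program of subexponential size in the original variables can recover the resulting gain.

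Exponential lower bounds for matrix inequalities without auxiliary variables are known for exact descriptions of certain convex sets [7, 8]. Here we need a bound that survives a constant relative error. Lower bounds on semidefinite extension complexity [9] allow any number of auxiliary variables, but no superpolynomial bound of that kind can hold here, since the program of [3] has polynomial size.

## 5 Relaxations of Exponential Size

We now show that the exponential bound for $k=0$ is tight up to the constant in the exponent. Fix a machine, let $n$ denote the number of jobs it can process, and let $0<\delta\le1/10$. The function $G$ of (2.2) is convex, piecewise linear and nondecreasing on $[0,1]^n$, with $G(0)=0$. By Jensen's inequality, independent rounding and (2.1),
$$\max(v\cdot x,Q(x))\le G(x)\le f(x)\le2Q(x).\tag{5.1}$$

We first claim that
$$G((1-\delta^2)x)\ge(1-5\delta)G(x).\tag{5.2}$$
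Let $Z$ attain the minimum in (2.2) for $(1-\delta^2)x$. Given $Z$, form a 0/1 vector $W$ by selecting each $i$ with $Z_i=0$ independently, with probability $\delta^2x_i/(1-(1-\delta^2)x_i)\le x_i$. Then $Z+W$ is a 0/1 vector with mean $x$. Also $\mathbb EW_i=\delta^2x_i$, and $\mathbb EW_iW_l\le\delta^2x_ix_l$ for $i\ne l$. Hence
$$\mathbb EQ(W)=\mathbb Ef(W)\le\delta^2f(x)\le2\delta^2G(x).$$
Since $H\succeq0$, we have $Q(Z+W)\le(1+\delta)Q(Z)+(1+1/\delta)Q(W)$. Taking expectations gives $G(x)\le(1+\delta)G((1-\delta^2)x)+4\delta G(x)$, which implies (5.2).

Next fix a level $\tau>0$. The set $\{x\in[-1,1]^n:G(|x|)\le\tau\}$, with absolute values taken coordinatewise, is the unit ball of a norm $\|\cdot\|$. By the standard volume argument, the dual unit sphere has a $\delta^2$-net with at most $(3/\delta^2)^n$ elements. For every $x$, some element $b$ of this net satisfies $b\cdot x\ge(1-\delta^2)\|x\|$.

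Keep those $b$ for which $b\cdot x>1$ somewhere on $[0,1]^n$. For each of them, $G>\tau$ on the part of the cube where $b\cdot x>1$. By continuity, $G\ge\tau$ where $b\cdot x\ge1$. Linear programming duality then gives $\sigma_b\ge0$ with $G(x)\ge\tau+\sigma_b(b\cdot x-1)$ on the whole cube. So the constraints
$$F\ge\tau+\sigma_b(b\cdot x-1)\tag{5.3}$$
are valid. If $(1-5\delta)G(x)>\tau$, then $(1-\delta^2)\|x\|>1$ by (5.2). In that case some $b$ has $b\cdot x>1$, and (5.3) forces $F\ge\tau$.

It remains to choose the levels. Impose $F\ge v\cdot x$, and impose (5.3) for every integer power $\tau$ of $1-\delta$ that lies in one of the intervals $[\delta v_i/(3n^2),\,n^2v_i/\delta]$. There are $O(n\delta^{-1}\log(n/\delta))$ such levels. We claim that these constraints force
$$F\ge(1-6\delta)G(x)\qquad\text{for all }x\in[0,1]^n.\tag{5.4}$$

Suppose first that $G(x)\in[\delta v_i/n^2,\,n^2v_i/\delta]$ for some $i$. Then one of the levels satisfies $(1-6\delta)G(x)\le\tau<(1-5\delta)G(x)$, and (5.4) follows.

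Otherwise each $v_i$ is below $\delta G(x)/n^2$ or above $n^2G(x)/\delta$. Using $x_i\le1$ in the first case and $v_ix_i\le G(x)$ in the second, we get $\sqrt{v_i}\,x_i\le\sqrt{\delta G(x)}/n$ for all $i$. Since $H_{il}\le\sqrt{v_iv_l}$,
$$G(x)\le f(x)=v\cdot x+\sum_{i<l}H_{il}x_ix_l\le v\cdot x+\delta G(x),$$
so $F\ge v\cdot x$ gives (5.4). Taking $\delta=\epsilon/10$ proves the following.

THEOREM 5.1. *For every $\epsilon\in(0,1)$ there is a local relaxation with no auxiliary variables and $2^{O(n\log(2/\epsilon))}$ linear constraints per machine whose value is at least $1-\epsilon$ times that of the configuration LP.*

Li [10] proves that OPT is at most $1.36$ times the value of the configuration LP, and Tong and Xu [11] lower this constant to $1.3168$. With Li's bound and $\epsilon=1/200$, Theorem 5.1 gives a gap below $1.37$. Thus, for each fixed $\gamma\in[1.37,3/2)$, the least order of a local relaxation with no auxiliary variables and gap at most $\gamma$ is $2^{\Theta(n)}$. At $\gamma=3/2$ it drops to $O(n)$, by (UPM).

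We do not claim that the dependence on $k$ in Theorem 4.1 is tight. To improve on 3/2 by a constant with a local program of polynomial size, $\Omega((n/\log n)^{1/3})$ auxiliary variables per machine are necessary, while $O(n^2)$ suffice by [3].

---

[1] J. Sethuraman, M. S. Squillante. Optimal scheduling of multiclass parallel machines. *Proc. SODA*, 1999.

[2] M. Skutella. Convex quadratic and semidefinite programming relaxations in scheduling. *J. ACM* 48, 2001.

[3] N. Bansal, A. Srinivasan, O. Svensson. Lift-and-round to improve weighted completion time on unrelated machines. *Proc. STOC*, 2016. arXiv:1511.07826.

[4] H. R. Stahl. Proof of the BMV conjecture. *Acta Math.* 211, 2013.

[5] J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.

[6] N. J. Kalton, J. W. Roberts. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. Amer. Math. Soc.* 278, 1983. For its use in affine approximation on cubes, see Y. A. Brudnyi, N. J. Kalton, Polynomial approximation on convex subsets of $\mathbb R^n$, *Constr. Approx.* 16, 2000.

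[7] J. Saunderson, P. A. Parrilo, A. S. Willsky. Semidefinite descriptions of the convex hull of rotation matrices. arXiv:1403.4914.

[8] P. Raghavendra, N. Ryder, N. Srivastava, B. Weitz. Exponential lower bounds on spectrahedral representations of hyperbolicity cones. arXiv:1711.11497.

[9] J. R. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC*, 2015. arXiv:1411.6317.

[10] S. Li. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. *Proc. SODA*, 2025. arXiv:2404.04773.

[11] W. Tong, Y. Xu. Cross-shift analysis for unrelated-machine weighted completion time: a $(1.3168+\epsilon)$-approximation. arXiv:2608.15496, 2026.
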